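# Large deviations for Adaptive Multilevel Splitting with an arbitrary importance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Multilevel Splitting (AMS) algorithm estimates a small probability with $n$ replicas, $k$ of which are resampled at each iteration. Bréhier proved a Large Deviations Principle for this estimator when $k$ is fixed and the conditional distributions can be sampled exactly. We remove both restrictions. We prove a Large Deviations Principle for the algorithm that branches Markov trajectories along a general importance function, whenever $k/n\to\alpha\in[0,1)$. The rate function is expressed through generating functions of branching processes. It never exceeds Bréhier's rate function. Away from the true probability, equality holds exactly when $\alpha=0$ and the committor is constant on the level sets.

## 1 Introduction

Multilevel splitting estimates a small probability $p=\mathbb P(X>a)$ by discarding the replicas with the lowest scores $X$ and replacing them with better ones. In the adaptive version of Cérou and Guyader [5], the $k$ worst of $n$ replicas are replaced at each iteration. In the *idealized setting*, new replicas are independent samples of $X$ conditioned to exceed the current level. In applications, $X$ is the maximum of an *importance function* $\xi$ along a trajectory, and a new replica shares part of its trajectory with a survivor.

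For the idealized setting and fixed $k$, Bréhier [1] proved that the estimator $\hat p^{n,k}$ satisfies a Large Deviations Principle (LDP) with rate function
$$I(y)=\log y\,\log\frac{\log p}{\log y}+\log\frac yp,\qquad 0<y<1 .$$
He left three questions open:

1. What happens when $k/n\to\alpha>0$, and is $\alpha\to0$ optimal?
2. Is there an LDP beyond the idealized setting, and how does its rate depend on $\xi$?
3. Does it account for the *apparent bias* observed in models with several channels?

Later work on the non-idealized algorithm has concerned the mean and the variance. Unbiasedness is proved in [2]. Cérou, Delyon, Guyader and Rousset [4] identified the algorithm with a Fleming–Viot system indexed by the level. They proved a central limit theorem for $k=1$, whose variance is minimized by the committor. The central limit theorem for $k/n\to\alpha>0$ is in [6], and the small noise behaviour of the variance is studied in [7].

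For related particle systems, large deviations of empirical measures were studied for selection at deterministic times [8], and for diffusions killed at a bounded rate [10]. These results do not cover AMS, whose selection levels are random and whose level-indexed process is in general a jump process. To our knowledge, [1] is the only previous LDP for the AMS estimator.

We answer the three questions. Theorem 3.1 gives the LDP for every $\alpha\in[0,1)$. It requires no Feller, compactness or mixing property, and it covers the class of diffusions considered in [4, Lemma 2.3]. Theorem 3.2 describes how the rate depends on $\xi$ and $\alpha$.

The differential equation used in [1] relies on the independence of the replicas, which is lost here. We instead compare the algorithm, from above and from below, with independent branching processes. The level-indexed description is taken from [4]. Viewing a population of fixed size as a conditioned branching process is a classical idea [12].

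Section 2 describes the algorithm and Section 3 states the results. Section 4 presents the two main estimates, from which Section 5 derives the LDP. Section 6 compares the rate functions. The technical proofs are in Section 7, and Section 8 concludes.

## 2 Description of the Adaptive Multilevel Splitting algorithm

### 2.1 Assumptions

Let $E$ be a Polish space, $\xi:E\to[0,a]$ a continuous function, $E_t=\{\xi=t\}$, and $\partial$ a cemetery point. For $x\in E$, let $\mathbb P_x$ be the law, measurable in $x$, of a càdlàg path $(Y_t)_{\xi(x)\le t\le a}$ started at $x$. The path has a *score* $X$ such that $Y_t\in E_t$ for $t<X$ and $Y_t=\partial$ for $t\ge X$. We set $X=\infty$ if $Y_a\neq\partial$. We assume the Markov property: given $\mathcal F_t=\sigma(Y_s,\,s\le t)$, on $\{X>t\}$, the future has law $\mathbb P_{Y_t}$.

Fix a probability $\eta$ on $E_0$, let $\mathbb P=\int\mathbb P_x\,\eta(dx)$, and set
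$$p_t=\mathbb P(X>t),\qquad p=p_a,\qquad \eta_t=\mathcal L(Y_t\mid X>t),\qquad q(x)=\mathbb P_x(X>a).$$
The function $q$ is the *committor*. We call $\xi$ *perfect* if $q$ is $\eta_t$-a.e. constant for every $t$. The following assumptions hold throughout.

**(A1)** $\omega(h):=\sup_x\mathbb P_x\big(X\le(\xi(x)+h)\wedge a\big)\to0$ as $h\to0$.

**(A2)** The map $t\mapsto p_t$ is strictly decreasing.

By (A1) and the Markov property, $X$ has no atom in $[0,a]$ under any $\mathbb P_x$, and $q_*:=\inf q>0$.

**Example (idealized setting).** Take $E=[0,a]$ and $Y_t=t$ for $t<X$. After the reduction to an exponential variable used in [1], both assumptions hold, and $\xi$ is perfect.

**Example (diffusions).** Let $dU=b(U)\,ds+\sigma(U)\,dW$ in $\mathbb R^d$ with Lipschitz coefficients, and let $\xi$ be $C^2$. On $\{-1\le\xi\le a\}$, suppose that the Itô drift of $\xi(U)$ is bounded and that $|\sigma^T\nabla\xi|$ is bounded away from $0$. Let $Y_t$ be the position of $U$ when $\xi(U)$ first exceeds $t$, or $\partial$ if $\{\xi\le-1\}$ is hit before [4, Section 3.1]. For large $C$, both $e^{C\xi(U)}$ and $e^{-C\xi(U)}$ have drift bounded below by a positive constant in the strip. Optional stopping gives
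$$0<\mathbb P_x(X\le t)\le \frac{C\,(t-\xi(x))}{1-e^{-C}}\qquad\text{for }\xi(x)<t\le a,$$
so (A1) and (A2) hold.

Given a partition $0=t_0<\dots<t_N=a$, we write, on $E_{t_{j-1}}$,
$$Q_j\psi(x)=\mathbb E_x[\psi(Y_{t_j});X>t_j],\qquad \kappa_j=1-Q_j1 .$$
With $\pi_j=p_{t_j}/p_{t_{j-1}}\in(0,1)$, we have $\eta_{t_{j-1}}Q_j=\pi_j\eta_{t_j}$.

### 2.2 The algorithm

**Initialization.** Sample $n$ independent paths with law $\mathbb P$.

**Iteration $j\ge1$.** Let $Z^j$ be the $k$-th smallest score. If $Z^j>a$, stop. Otherwise remove the $k$ paths with score at most $Z^j$, and replace each of them independently as follows. Choose a parent uniformly among the other $n-k$ paths and copy it up to level $Z^j$. Then continue from its position $x$ at that level with law $\mathbb P_x$.

We read the algorithm along the levels. A replica *dies* at its score, and $k$ replicas are *born* at each $Z^j$. Let $n_t\in(n-k,n]$ be the number of replicas alive at level $t$, and $J_t$ the number of resamplings up to $t$. The estimators are
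$$\hat p_t=\Big(1-\frac kn\Big)^{J_t}\frac{n_t}n,\qquad \hat p^{n,k}=\hat p_a,\qquad L^n(t)=-\log\hat p_t .$$

### 2.3 Properties of the algorithm

Scores in $[0,a]$ are almost surely distinct. At a deterministic level, or at a level $Z^j$, the living replicas continue independently from their positions, conditionally on the past. For $Z^j$, this follows by conditioning on the replicas that die, which fixes the level, and applying the Markov property to the others.

Let $D(s,t)$ and $B(s,t)$ be the numbers of deaths and births in $(s,t]$. A death among $m$ living replicas multiplies $\hat p_t$ by $1-1/m$. Therefore
$$B(s,t)=k\Big\lfloor\frac{n-n_s+D(s,t)}k\Big\rfloor,\qquad \frac{D(s,t)}n\le L^n(t)-L^n(s)\le\frac{D(s,t)}{n-k}.\tag{1}$$
In particular $|B(s,t)-D(s,t)|<k$.

**Lemma 2.1.** *For every integer $m\geq1$, $\ \mathbb P(D(s,t)\ge m)\le2^n(2\omega(t-s))^m$.*

*Proof.* List the replicas alive at $s$, followed by those born in $(s,t]$ in order of birth. Given the earlier ones, each has score at most $t$ with probability at most $\omega(t-s)$. At the $m$-th death, fewer than $n+m$ replicas have been listed. The probability is thus at most $\binom{n+m}m\omega(t-s)^m$. ∎

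Cutting $[0,a]$ into short intervals shows that the algorithm terminates, and that
$$\lim_{C\to\infty}\limsup_n\tfrac1n\log\mathbb P(D(0,a)\ge Cn)=-\infty.\tag{2}$$

## 3 The Large Deviations Principle for the AMS algorithm

For $\beta\ge0$, define two convex increasing maps of $[0,\infty]$:
$$G_\beta(u)=ue^{\beta u},\qquad R_\beta(u)=\frac u{(1-\beta u)_+}.$$
They satisfy $u\le G_\beta(u)\le R_\beta(u)$ and $R_\beta\circ R_\gamma=R_{\beta+\gamma}$. An expression $x\log(\cdot/x)$ is $0$ when $x=0$.

**The case $\alpha=0$.** Let $\mathcal M$ be the space of finite measures on $[0,a]$ with the weak topology. We identify a measure with its distribution function $L$. For a partition and positive numbers $\beta_j,\delta_j$, define
$$v_N=1,\qquad v_{j-1}=R_{\beta_j}(\delta_j)\,\kappa_j+Q_jR_{\beta_j}(v_j).\tag{3}$$
Set $\mathcal J(L)=\infty$ if $L$ has an atom. Otherwise, with $\ell_j=L(t_j)-L(t_{j-1})$, set
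$$\mathcal J(L)=\sup\Big\{\sum_{j=1}^N\ell_j\log\frac{e\beta_j\delta_j}{\ell_j}-\log\eta(v_0)\Big\},\tag{4}$$
where the supremum is over all partitions and all $\beta,\delta$. Finally, let
$$I_0(y)=\inf\{\mathcal J(L):e^{-L(a)}=y\}.$$

**The case $\alpha>0$.** Write $y\in(0,1)$ uniquely as $y=c_1\cdots c_{J+1}$, with $c_1=\dots=c_J=1-\alpha$ and $c_{J+1}\in[1-\alpha,1)$. For a partition $z=(0=z_0<\dots<z_{J+1}=a)$ and positive $\beta_1,\dots,\beta_J,\delta_1,\dots,\delta_{J+1}$, put $\beta_{J+1}=0$ and
$$v_{J+1}=1,\qquad v_{j-1}=\delta_j\kappa_j+Q_jG_{\beta_j}(v_j),\tag{5}$$
$$\Phi_z(\beta,\delta)=\sum_{j=1}^{J+1}(1-c_j)\log\delta_j+\sum_{j=1}^J\alpha\log\frac{e(1-\alpha)\beta_j}\alpha-\log\eta(v_0).$$
Set $I_\alpha(y)=\inf_z\sup_{\beta,\delta}\Phi_z(\beta,\delta)$, together with $I_\alpha(0)=\infty$ and $I_\alpha(1)=-\log p$.

**Theorem 3.1.** *Let $k=k(n)\ge1$ satisfy $k/n\to\alpha\in[0,1)$. Then $\hat p^{n,k}$ satisfies the LDP on $[0,1]$ with speed $n$ and good rate function $I_\alpha$. If $\alpha=0$, the whole path $L^n$ satisfies the LDP on $\mathcal M$ with speed $n$ and good rate function $\mathcal J$.*

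In particular, all sequences $k=o(n)$ give the same rate. Letting $\beta,\delta\to0$ in (4) gives $I_0(1)=\mathcal J(0)=-\log p$. This agrees with $\mathbb P(\hat p^{n,k}=1)=p^n$, and corrects the value $+\infty$ given at this endpoint in [1].

Let $H$ denote relative entropy, and $\mathrm{kl}(c,\pi)$ the relative entropy of Bernoulli$(c)$ with respect to Bernoulli$(\pi)$. For $y\in(0,1)$, put $\theta=\log y/\log p$ and
$$f(X)=\theta\,p_X^{\theta-1}\mathbf 1_{X\le a}+p^{\theta-1}\mathbf 1_{X>a}.$$
Let $\eta_t^\theta$ be the law of $Y_t$ given $X>t$ under the probability $f(X)\,\mathbb P$.

**Theorem 3.2.** *Let $y\in(0,1)$.*

*(i) For every $\alpha\in[0,1)$, the only zero of $I_\alpha$ is $p$.*

*(ii) We have*
$$I_0(y)\le I(y)-\theta\int_0^aH(\eta_t^\theta\mid\eta_t)\,\frac{-dp_t}{p_t}.\tag{6}$$
*If $\xi$ is perfect, then $I_0(y)=I(y)$. Otherwise $I_0(y)<I(y)$ for every $y\ne p$.*

*(iii) For $\alpha>0$,*
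$$I_\alpha(y)\le I_\alpha^{\rm id}(y):=\inf\Big\{\sum_{j=1}^{J+1}\mathrm{kl}(c_j,\pi_j):\pi_j\in(0,1),\ \prod_j\pi_j=p\Big\},$$
*with equality if $\xi$ is perfect. Moreover $I^{\rm id}_\alpha(y)<I(y)$ for $y\neq p$, and $I_\alpha^{\rm id}(y)\to I(y)$ as $\alpha\to0$.*

*(iv) Let $C\subset E_t$ be measurable, with $\varepsilon=\eta_t(C)<1$, and let $\chi=\mathbb P(Y_t\in C\mid X>a)$. Then*
$$I_0\Big(p\,\frac{1-\chi}{1-p_t\varepsilon}\Big)\le\frac\varepsilon{1-\varepsilon}.$$

Part (ii) contains the theorem of [1], and (iii) confirms the expectation expressed there about $\alpha\to0$. Part (iv) is a large deviations form of apparent bias. Suppose that a channel holds a small fraction $\varepsilon$ of the trajectories at some level, but carries a large share $\chi$ of $p$. Then underestimating $p$ by a factor close to $1-\chi$ has exponential cost at most about $n\varepsilon$, however large $\chi$ is.

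## 4 Strategy of the proof

For a point $x$, consider the limits of $\liminf_n$ and $\limsup_n$ of $\frac1n\log\mathbb P(\,\cdot\in V)$ as the neighbourhood $V$ shrinks to $x$. We show that both equal minus the announced rate. With exponential tightness, this gives the LDP with a good rate function [9, Theorem 4.1.11 and Lemma 1.2.18].

The upper bound comes from postponing all births to the end of an interval.

**Proposition 4.1.** *Let $s\le t$, let $\gamma,\delta>0$, and let $i\ge0$ be an integer. Extend a measurable $\psi:E_t\to(0,\infty]$ by $\psi(\partial)=\delta$. Write $B=B(s,t)$ and $D=D(s,t)$. Conditionally on the past at level $s$, with living replicas at $x_1,\dots,x_{n_s}$,*
$$\mathbb E\Big[\mathbf 1_{B\le ik}\Big(\frac{e\gamma(n-k)}k\Big)^{B}\delta^D\prod_{l\text{ alive at }t}\psi(Y^l_t)\Big]\le\prod_{l=1}^{n_s}\mathbb E_{x_l}\big[G_\gamma^{\circ i}(\psi(Y_t))\big].$$

The lower bound comes from treating births as if they took place at the beginning of an interval. Put $g_r=1$ if $\alpha=0$, and $g_r=1/(r-1)!$ if $\alpha>0$. Given a partition, integers $M_j\ge1$, positive $\beta_j,\delta_j$ and a constant $w_N>0$, define
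$$w_{j-1}=\delta_j\kappa_j+\sum_{r=1}^{M_j}g_r\beta_j^{r-1}(Q_jw_j)^r,\qquad F=\eta(w_0).\tag{7}$$
Then $F$ is a polynomial in $(\beta,\delta)$ with nonnegative coefficients. Set
$$b_j=\beta_j\partial_{\beta_j}\log F,\qquad d_j=\delta_j\partial_{\delta_j}\log F,\qquad m_j=1+\sum_{i\le j}(b_i-d_i).$$

**Proposition 4.2.** *Assume that each $j$ satisfies one of the following conditions:*

- *(a) $\alpha=0$, $M_j\ge2$ and $b_j=d_j$;*
- *(b) $\alpha>0$, $b_j=\alpha$ and $1-2\alpha<m_{j-1}-d_j<1-\alpha$;*
- *(c) $\alpha>0$, $M_j=1$ and $m_{j-1}-d_j>1-\alpha$.*

*Then, for every $\varepsilon>0$,*
$$\liminf_n\tfrac1n\log\mathbb P\big(|D(t_{j-1},t_j)/n-d_j|<\varepsilon\text{ for all }j\big)\ge-\mathcal C,$$
*where*
$$\mathcal C=\sum_j\Big(d_j\log\delta_j+b_j\log\frac{e(1-\alpha)\beta_j}{b_j}\Big)+m_N\log w_N-\log F .$$

For $\alpha=0$, the two bounds are matched by shifting the births by one interval (Lemma 5.1).

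## 5 Proof of Theorem 3.1

### 5.1 The case $\alpha=0$

By (1) and (2), $L^n$ is exponentially tight. It suffices to prove the local bounds for $L^n$, since the contraction principle then gives the statement for $\hat p^{n,k}$.

**Upper bound.** Suppose first that $L$ has an atom of mass $2\varepsilon$. The measures giving mass more than $\varepsilon$ to a short open interval around the atom form a neighbourhood of $L$. By (1) and Lemma 2.1, its exponential cost tends to infinity as the interval shrinks.

Now let $L$ be atomless, and fix a partition and $\beta,\delta$. The set
$$V=\{L':\max_j|L'(t_j)-L(t_j)|<\varepsilon\}$$
is a neighbourhood of $L$. On $\{L^n\in V\}$ and for large $n$, the numbers $D_j,B_j$ of deaths and births in the $j$-th interval are within $3\varepsilon n$ of $n\ell_j$.

Apply Proposition 4.1 for $j=N,\dots,1$, with $i_j=\lceil n(\ell_j+3\varepsilon)/k\rceil$ and $\gamma_j=\beta_j/i_j$. Since $G_{\gamma_j}^{\circ i_j}\le R_{\beta_j}$,
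$$\mathbb E\Big[\mathbf 1_{L^n\in V}\prod_j\Big(\frac{e\gamma_j(n-k)}k\Big)^{B_j}\delta_j^{D_j}\Big]\le\eta(v_0)^n .$$
Here $\gamma_j(n-k)/k\to\beta_j/(\ell_j+3\varepsilon)$. Let $n\to\infty$, then $\varepsilon\to0$, and optimize over the partition and $\beta,\delta$. This gives the upper bound $-\mathcal J(L)$.

**Lower bound.** If $L=0$, use $\mathbb P(L^n=0)=p^n$. Otherwise we may assume that $\mathcal J(L)<\infty$ and $L(a)>0$. Choose a partition whose increments all equal $\ell=L(a)/N<1/2$. In (7) take $M_j=M$ and $w_N=1/(1-\ell)$, and put
$$\Phi^M(\beta,\delta)=\sum_j\ell\log\frac{e\beta_j\delta_j}\ell+\log w_N-\log F .$$
As $M\to\infty$, $\Phi^M$ decreases to the function $\Phi^\infty$ associated with the recursion $w_{j-1}=\delta_j\kappa_j+R_{\beta_j}(Q_jw_j)$. For $K>1$, let
$$\mathcal K=\{(\beta,\delta):\beta_j\delta_j\le K\ell\text{ for all }j\}.$$
The next two lemmas are proved in Section 7.

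**Lemma 5.1.** *For fixed $K$, $\ \limsup_{N\to\infty}\sup_{\mathcal K}\Phi^\infty\le\mathcal J(L)$.*

**Lemma 5.2.** *The functions $\Phi^2$ and $\Phi_z$ are bounded above by $C-\zeta\sum_j(|\log\beta_j|+|\log\delta_j|)$ for some $C,\zeta>0$. For $\Phi_z$, the constants are uniform over partitions whose gaps are bounded below.*

Fix $\varepsilon>0$ and $K$, and take $N$ large enough that $\sup_{\mathcal K}\Phi^\infty<\mathcal J(L)+\varepsilon$. For $M\geq2$, the sets $\mathcal K\cap\{\Phi^M\ge\mathcal J(L)+\varepsilon\}$ are compact and decreasing, and their intersection is empty. Hence, for some $M\ge2$, the function $\Phi^M$ attains on $\mathcal K$ a maximum less than $\mathcal J(L)+\varepsilon$.

The constraints are linear in $\log\beta_j$ and $\log\delta_j$. At a maximizer, the first order conditions therefore read
$$b_j=d_j\le\ell,\qquad\text{and}\qquad d_j=\ell\ \text{ unless }\ \beta_j\delta_j=K\ell .$$
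So case (a) of Proposition 4.2 applies. When $\beta_j\delta_j=K\ell$, the derivative of $x\mapsto x\log(e\beta_j\delta_j/x)$ is at least $\log K$ on $(0,\ell]$. It follows that
$$\mathcal C+\log K\sum_j(\ell-d_j)\le\max_{\mathcal K}\Phi^M<\mathcal J(L)+\varepsilon .$$
Proposition 4.2 also forces $\mathcal C\ge0$. We conclude that
$$\mathcal C<\mathcal J(L)+\varepsilon,\qquad \sum_j|\ell-d_j|\le\frac{\mathcal J(L)+\varepsilon}{\log K}.$$
By (1) and monotonicity, the event in Proposition 4.2, taken with a small tolerance, implies for large $n$ that
$$\|L^n-L\|_\infty\le2\ell+\frac{\mathcal J(L)+\varepsilon}{\log K}.$$
Choosing $K$ and then $N$ large puts $L^n$ in any prescribed neighbourhood of $L$. This proves the lower bound.

### 5.2 The case $\alpha>0$

The estimator is a decreasing function of $D(0,a)/n$. As $n\to\infty$, this function converges locally uniformly to a homeomorphism from $[0,\infty)$ onto $(0,1]$. The point $y=0$ is handled by (2). Near $y=1$ no resampling occurs, and binomial estimates give the local rate $-\log p$.

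Let $y\in(0,1)$ and $c=c_{J+1}$. It remains to study $D(0,a)/n$ near $x=J\alpha+1-c$.

**Upper bound.** Suppose that $|D(0,a)/n-x|<\zeta<(1-c)/4$. For large $n$, at least $J$ resamplings occur. Suppress all the later ones. The number of deaths is then unchanged, or lies between $(J+1)k$ and $D(0,a)$. Since $(J+1)\alpha\ge x$, it remains within $\zeta n$ of $xn$ for large $n$. We work with this modified algorithm, for which Lemma 2.1 still holds.

Fix $A>0$. By Lemma 2.1 there is $h_0>0$, depending on $A$ but not on $\zeta$, such that outside an event of probability $e^{-An}$ no interval of length $h_0$ contains $(1-c)n/2$ deaths. The points $0,Z^1,\dots,Z^J,a$ are then at least $h_0$ apart. Next take a grid of mesh $h\le h_0/4$, so fine that outside another such event each cell contains at most $\zeta n$ deaths.

Let $(z_j-h,z_j]$ be the cell containing $Z^j$. There are finitely many possible $z$, all with gaps at least $h_0/2$. For each of them choose a maximizer $(\beta,\delta)$ of $\Phi_z$. By Lemma 5.2, these maximizers lie in a compact set that depends only on $h_0$.

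Give weight $\delta_j$ to the deaths in $(z_{j-1},z_j]$. Apply Proposition 4.1 with $i=1$ and $\gamma=\beta_j$ on the cell $(z_j-h,z_j]$, and with $i=0$ on $(z_{j-1},z_j-h]$. On $(z_J,a]$ the replicas evolve independently.

The resulting recursion differs from (5) only in that deaths inside the $j$-th marked cell receive the value $G_{\beta_j}(\delta_j)$ instead of $\delta_j$. This changes $\log\eta(v_0)$ by $O(\omega(h))$. On our event, $(z_{j-1},z_j]$ contains $(1-c_j)n+O(\zeta n)$ deaths, and each marked cell contains exactly $k$ births. The contribution of $z$ is therefore at most
$$\exp\big(-n[\max\Phi_z-O(\zeta+\omega(h))]+o(n)\big),$$
with constants depending only on $h_0$. Letting $h\to0$, then $\zeta\to0$, then $A\to\infty$ gives the upper bound $-I_\alpha(y)$.

**Lower bound.** Fix $z$. For $1\le j\le J$, split $(z_j,z_{j+1}]$ into a short interval $(z_j,z_j+h]$ and a long one. The interval $(0,z_1]$ also counts as long. Use (7) with terminal value $1$ and the following parameters:

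- the death parameter is $\delta_j$ on both parts of $(z_{j-1},z_j]$;
- on the short interval after $z_j$, the birth parameter is $\beta_j$ and the truncation is $M$;
- on the long intervals, the truncation is $1$.

As $h\to0$ and $M\to\infty$, (A1) and backward induction show that $F\to\eta(v_0)$, locally uniformly in $(\beta,\delta)$.

Let $\Psi$ be obtained from $\Phi_z$ by replacing $\eta(v_0)$ with $F$ and subtracting $\zeta\log\delta_1$. By Lemma 5.2, there is a closed ball in logarithmic coordinates on whose boundary $\Phi_z\le\max\Phi_z-1$, and which contains a maximizer. For $h,\zeta$ small and $M$ large, $\Psi$ has an interior maximum on this ball, with value at most $\max\Phi_z+\varepsilon$.

At this critical point, $b=\alpha$ on each short interval. The values of $d$ within $(z_{j-1},z_j]$ add up to $1-c_j$, except that the sum is $1-c_1-\zeta$ for $j=1$. Hence the mass $m$ equals $1-\alpha+\zeta$ at $z_1,\dots,z_J$, and $c+\zeta$ at $a$. So the long intervals satisfy (c).

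On a short interval we have $d\le\alpha$. By (A2), $d$ is a positive continuous function of the parameters, and this function does not depend on $\zeta$. Choosing $\zeta$ below its minimum on the ball gives (b).

Proposition 4.2 now applies, with $\mathcal C=\Psi\le\max\Phi_z+\varepsilon$ and $\sum d=x-\zeta$. As $\zeta$, $\varepsilon$ and $z$ are arbitrary, the lower bound follows. ∎

## 6 Comparison with the idealized algorithm

This section proves Theorem 3.2. If $\xi$ is perfect, then $q=p/p_t$ holds $\eta_t$-a.e. The Markov property then gives $Q_j1=\pi_j$, $\eta_{t_{j-1}}$-a.e. By induction, the functions $v_j$ in (3) and (5) are a.e. constant, and the rate functions coincide with those of the idealized setting. In that setting, for $k=1$, the number of iterations is Poisson with mean $-n\log p$ [11]. This gives $I_0=I$ on $(0,1)$, as in [1].

### 6.1 Resampling a vanishing proportion

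**Proposition 6.1.** *Let $\tilde{\mathbb P}$ be a law on paths with $H(\tilde{\mathbb P}\mid\mathbb P)<\infty$ and $\tilde{\mathbb P}(X>a)>0$. Let $H_t$ be the relative entropy restricted to $\mathcal F_t$, and let $L(t)=-\log\tilde{\mathbb P}(X>t)$. Then*
$$\mathcal J(L)\le e^{L(a)}H_a-\int_0^aH_t\,de^{L(t)}.\tag{8}$$

*Proof.* We first show that, for $u,\beta,\delta,\ell>0$,
$$e^{-\ell}\log R_\beta(u)+(1-e^{-\ell})\log R_\beta(\delta)\ge\log u+\ell\log\frac{e\beta\delta}\ell.\tag{9}$$
We may assume that the left side is finite. Put $\gamma=\beta/\ell$, $u_s=R_{\gamma s}(u)$, $\delta_s=R_{\gamma s}(\delta)$ and $\phi(s)=e^{-s}\log u_s+(1-e^{-s})\log\delta_s$. The arithmetic–geometric mean inequality gives
$$\phi'=\log\delta_s-\phi+\gamma\big(e^{-s}u_s+(1-e^{-s})\delta_s\big)\ge\log\delta-\phi+\gamma e^\phi\ge\log(e\gamma\delta).$$
Integrating over $[0,\ell]$ proves (9).

Now take any partition and parameters in (4), and let $A_j=\tilde{\mathbb E}[\log v_j(Y_{t_j})\mid X>t_j]$. The variational formula for entropy gives $\log\eta(v_0)\ge A_0-H_0$. Apply the same formula conditionally on $\mathcal F_{t_{j-1}}$, and use the chain rule for entropy. Combined with (9), or with $R_\beta(u)\geq u$ when $\ell_j=0$, this gives
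$$A_{j-1}\ge A_j+\ell_j\log\frac{e\beta_j\delta_j}{\ell_j}-e^{L(t_{j-1})}(H_{t_j}-H_{t_{j-1}}).$$
Since $A_N=0$, the expression in (4) is at most
$$e^{L(a)}H_a-\sum_jH_{t_j}\big(e^{L(t_j)}-e^{L(t_{j-1})}\big).$$
This is bounded by the right side of (8), because $H_t$ is nondecreasing. ∎

**Proof of (ii).** Take $\tilde{\mathbb P}=f(X)\,\mathbb P$. Then $\tilde{\mathbb P}(X>t)=p_t^\theta$, so $L(t)=-\theta\log p_t$. Splitting according to whether $X\le t$ gives
$$H_t=\big(\log\theta-1+\tfrac1\theta\big)\big(1-e^{-L(t)}\big)+e^{-L(t)}H(\eta_t^\theta\mid\eta_t),$$
and the last term vanishes at $t=a$. Since $(\log\theta-1+1/\theta)L(a)=I(y)$, inequality (8) gives (6).

Suppose that $\theta\ne1$ and that the integral in (6) vanishes. By (A2), $\eta_t^\theta=\eta_t$ for a dense set of $t$. For these $t$, and for $t=a$, we have $\mathbb E[f(X)\mid\mathcal F_t]=\mathsf M_t$, where
$$\mathsf M_t=f(X)\mathbf 1_{X\le t}+p_t^{\theta-1}\mathbf 1_{X>t}.$$
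As $t\mapsto\mathsf M_t$ is continuous in $L^1$, it is a martingale. It is bounded and has bounded variation. Therefore
$$\frac{\mathbf 1_{X>t}}{p_t}=1+\frac1{1-\theta}\int_0^tp_s^{-\theta}\,d\mathsf M_s$$
is also a martingale. This means that $q(Y_t)=p/p_t$ almost surely on $\{X>t\}$, so $\xi$ is perfect.

**Proof of (iv).** Take $\tilde{\mathbb P}=\mathbb P(\,\cdot\mid Y_t\notin C)$. Then $\tilde{\mathbb P}(X>a)=p(1-\chi)/(1-p_t\varepsilon)$, and $H_s=-\log(1-p_t\varepsilon)$ for $s\ge t$. The right side of (8) is thus at most
$$e^{L(t)}H_t=\frac{-(1-p_t\varepsilon)\log(1-p_t\varepsilon)}{p_t(1-\varepsilon)}\le\frac\varepsilon{1-\varepsilon}.$$

### 6.2 Resampling a positive proportion

**Proof of (iii).** Let $W_j=\eta_{z_j}(v_j)$ in (5). By Jensen's inequality,
$$W_{j-1}\ge(1-\pi_j)\delta_j+\pi_jG_{\beta_j}(W_j).\tag{10}$$
The logarithm of the right side is at least
$$(1-c_j)\log\delta_j+c_j\log G_{\beta_j}(W_j)-\mathrm{kl}(c_j,\pi_j).$$
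We also have
$$(1-\alpha)\log G_\beta(W)\ge\log W+\alpha\log\frac{e(1-\alpha)\beta}{\alpha}.$$
Summing over $j$ gives $\Phi_z\le\sum_j\mathrm{kl}(c_j,\pi_j)$. If $\xi$ is perfect, (10) is an equality, and choosing $\beta_j,\delta_j$ backwards in $j$ makes the other two inequalities equalities. As $z$ varies, $(\pi_j)$ takes every value with product $p$. This proves the first assertion.

Next take $\pi_j=c_j^{1/\theta}$. The Poisson laws with means $-\log c_j$ and $-\log\pi_j$ have relative entropy $-(\log\theta-1+1/\theta)\log c_j$, and these quantities add up to $I(y)$. Recording only whether the Poisson variable vanishes reduces the entropy to $\mathrm{kl}(c_j,\pi_j)$. The reduction is strict when $\theta\ne1$.

Finally, for $\lambda<c$, minimizing over $\pi$ gives
$$\mathrm{kl}(c,\pi)+\lambda\log\pi\ge\int_c^1\log(1-\lambda/u)\,du .$$
Take $\lambda=1-\theta$ and sum over $j$. As $\alpha\to0$ we have $\sum_j(1-c_j)\to-\log y$, so
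$$\liminf_{\alpha\to0}I^{\rm id}_\alpha(y)\ge-(1-\theta)\log p-\log y\log\theta=I(y).$$

### 6.3 The zero of the rate function

**Proof of (i).** By Theorem 3.1, $I_\alpha$ has a zero, and this zero is neither $0$ nor $1$. It suffices to show that $I_\alpha(y)>0$ for $y\in(0,1)\setminus\{p\}$.

For $\alpha=0$, let $L$ be atomless with $L(a)=-\log y$, and use a partition with equal increments $\ell$. Put $u_j=u_0e^{j\ell}$, $\beta_j=u_j-u_{j-1}$ and $\delta_j=1/u_j$. Then $R_{\beta_1+\dots+\beta_j}(\delta_j)=1/u_0$, and repeated use of Jensen's inequality gives
$$\eta(v_0)\le\frac{1-p}{u_0}+p\,R_{u_0(1/y-1)}(1).$$
Optimizing over $u_0$ and letting $\ell\to0$ yields
$$I_0(y)\ge-2\log\big(\sqrt{py}+\sqrt{(1-p)(1-y)}\big)>0 .$$

For $\alpha>0$, put $\gamma=\alpha/(1-\alpha)$ and $g(u)=ue^{\gamma(u-1)}$. For $\tau>0$, choose $\delta_j=e^{\gamma(J+1-j)}/\tau$ and $\beta_j=\gamma/\delta_{j+1}$. Then $G_{\beta_j}(\delta_{j+1}u)=\delta_jg(u)$, and Jensen's inequality gives $\eta(v_0)\le\delta_1(1-p+p\,g^{\circ J}(\tau))$. Hence, for every $z$,
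$$\sup\Phi_z\ge c_{J+1}\log\tau-\log\big(1-p+p\,g^{\circ J}(\tau)\big).$$
The right side vanishes at $\tau=1$, where its derivative is $(y-p)(1-\alpha)^{-J}\ne0$. It is therefore positive for some $\tau$. ∎

## 7 Proof of the technical estimates

**Proof of Proposition 4.1.** We use induction on $i$, for all $s$ and all configurations. Couple the algorithm with the free evolution of the $n_s$ replicas up to level $t$, and let $Z$ be the first resampling level after $s$. On $\{Z>t\}$, the integrand equals $\prod_l\psi(Y_t^l)\le\prod_lG_\gamma^{\circ i}(\psi(Y_t^l))$, where the products run over the free paths. This settles the case $i=0$.

Let $i\ge1$. On $\{Z\le t\}$, condition on the past at $Z$, before the parents are chosen. Put $\varphi(x)=\mathbb E_x[G_\gamma^{\circ(i-1)}(\psi(Y_t))]$, and let $S$ be the sum of $\varphi$ over the positions of the $n-k$ survivors. Apply the induction hypothesis after the resampling, and average over the parents. The conditional expectation is at most
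$$\delta^{n_s-n+k}\Big(\frac{e\gamma S}k\Big)^k\prod_{\text{survivors}}\varphi(Y_Z^l)\le\delta^{n_s-n+k}\prod_{\text{survivors}}G_\gamma(\varphi(Y_Z^l)),$$
because $(e\gamma S/k)^k\le e^{\gamma S}$. By Jensen's inequality and $\delta\le G_\gamma^{\circ i}(\delta)$, this is at most the conditional expectation of $\prod_lG_\gamma^{\circ i}(\psi(Y^l_t))$ over the free paths. These paths are independent, which gives the result. ∎

**Proof of Proposition 4.2.** Consider the $j$-th interval, and drop the index $j$ from its parameters. Write $s=t_{j-1}$, $t=t_j$, $w=w_{j-1}$, $\psi=w_j$, and
$$u(x)=\mathbb E_x[\psi(Y_t);X>t]\qquad(\xi(x)\le t).$$
Since $q_*>0$, the logarithms of $\psi,u,w$ are bounded. For $x\in E_s$, define a probability on $\{0,\dots,M\}$ by
$$\Pi_x(0)=\frac{\delta\kappa(x)}{w(x)},\qquad\Pi_x(r)=\frac{g_r\beta^{r-1}u(x)^r}{w(x)}\quad(r\ge1).$$
The laws $\tilde{\mathbb P}_x=u(x)^{-1}\psi(Y_t)\mathbf 1_{X>t}\,\mathbb P_x$, for $\xi(x)\le t$, form a Markov family up to level $t$. Define measures by $\mu_0=w_0\eta/F$ and
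$$\mu_j(\varphi)=\int\sum_rr\,\Pi_x(r)\,\tilde{\mathbb E}_x\varphi(Y_t)\,\mu_{j-1}(dx).$$
By the chain rule, $\mu_j(\varphi)$ is the derivative of $\log F$ at $\varepsilon=0$ when $w_j$ is replaced by $e^{\varepsilon\varphi}w_j$. Consequently
$$d=\int\Pi_x(0)\,\mu_{j-1}(dx),\qquad b=\int\sum_{r\ge1}(r-1)\Pi_x(r)\,\mu_{j-1}(dx),\qquad\mu_j(1)=m_j .$$
Let $\nu_t(\varphi)=\frac1n\sum_{l\text{ alive}}\varphi(Y_t^l)$. Below, neighbourhoods of measures are defined by finitely many bounded measurable test functions.

*Claim.* For every $\varepsilon>0$ and every neighbourhood $V'$ of $\mu_j$, there is a neighbourhood $V$ of $\mu_{j-1}$ with the following property. For large $n$, and from every configuration with $\nu_s\in V$, the event $\{\nu_t\in V',\ |D(s,t)/n-d|<\varepsilon\}$ has probability at least $e^{-n(\mathcal C_j+\varepsilon)}$, where
$$\mathcal C_j=d\log\delta+b\log\frac{e(1-\alpha)\beta}b+\mu_j(\log w_j)-\mu_{j-1}(\log w_{j-1}).$$

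To deduce the proposition, choose the neighbourhoods backwards in $j$. By Cramér's theorem, the initial sample lies in the first neighbourhood at exponential cost at most $H(\mu_0\mid\eta)=\mu_0(\log w_0)-\log F$. The costs add up to $\mathcal C$.

To prove the claim, let $\varphi$ range over $\log\psi$ and the functions defining $V'$. Fix a small $\zeta>0$. Choose $V$ so that the integrals of $1$, $\log w$, $\Pi_\cdot(r)$ and $\Pi_\cdot(r)\tilde{\mathbb E}_\cdot\varphi(Y_t)$ are within $\zeta$ of their values under $\mu_{j-1}$. Let $x_1,\dots,x_{n_s}$ be the living positions. All estimates below are uniform in these positions.

*Step 1: family sizes.* A *plan* $\sigma\in\{0,\dots,M\}^{n_s}$ prescribes the size at level $t$ of each replica's family. Put
$$D=\#\{i:\sigma_i=0\},\qquad B=\sum_i(\sigma_i-1)_+,\qquad\Pi=\bigotimes_i\Pi_{x_i}.$$
By Chebyshev's inequality, with $\Pi$-probability tending to one,
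$$\frac Dn=d+O(\zeta),\qquad\frac Bn=b+O(\zeta),\qquad\frac1n\sum_i\sigma_i\tilde{\mathbb E}_{x_i}\varphi(Y_t)=\mu_j(\varphi)+O(\zeta).\tag{11}$$
If $M\ge2$, we may also require that the values $1$ and $2$ each occur at least $c_0n$ times, where $c_0>0$ does not depend on $\zeta$.

According to (1), a plan must satisfy $B=B^*:=k\lfloor(n-n_s+D)/k\rfloor$. For large $n$, we have $B^*=D+o(n)$ in case (a), $B^*=k$ in case (b), and $B^*=0=B$ in case (c). In all cases $|B-B^*|=O(\zeta n)$.

Changing $O(\zeta n)$ entries from $1$ to $2$, or from $2$ to $1$, achieves $B=B^*$. This preserves (11) with larger constants, and changes $\Pi(\sigma)$ by a factor $e^{O(\zeta n)}$. Each modified plan has at most $e^{O(\zeta|\log\zeta|)n}$ preimages. So the set $\mathcal S$ of plans satisfying (11) and $B=B^*$ has
$$\Pi(\mathcal S)\ge e^{-O(\zeta|\log\zeta|)n}.$$

*Step 2: genealogies.* Fix $\sigma\in\mathcal S$. We require that the replicas with $\sigma_i=0$ die in $(s,t]$ without offspring, that no other death occurs, and that family $i$ has final size $\sigma_i$. These events are disjoint for different plans.

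The prescribed deaths have probability $\prod_{\sigma_i=0}\kappa(x_i)$, and their levels determine the levels of the $B$ births. Each *genealogy*, that is, each choice of parents for these births, has probability $(n-k)^{-B}$. The number of genealogies compatible with $\sigma$ is at least
$$e^{-o(n)}B!\prod_{\sigma_i\ge1}g_{\sigma_i}.\tag{12}$$
Indeed, the births can be assigned to the families in $B!/\prod_{\sigma_i\geq1}(\sigma_i-1)!$ ways. This gives (12) in cases (b) and (c).

In case (a), a family whose births all belong to different resamplings has $(\sigma_i-1)!$ choices of parents. Any other family has at least one. In a uniformly chosen assignment, the expected number of families of the second kind is at most $nM^2(k-1)/(B-1)$. This is $o(n)$, because $b>0$ and $k=o(n)$. Jensen's inequality then gives (12).

*Step 3: trajectories.* Fix the genealogy and the birth levels. The remaining paths form independent families, each branching along a fixed tree with at most $M$ leaves. Replace $\mathbb P_x$ by $\tilde{\mathbb P}_x$ throughout these trees. Then no path dies, and by the Markov property every ancestral line in family $i$ has law $\tilde{\mathbb P}_{x_i}$.

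The logarithm of the density of the new law is the sum, over the paths, of $\log\psi(Y_t)-\log u(\text{starting position})$. For a birth at level $z$ in family $i$,
$$\tilde{\mathbb E}_{x_i}\big[u(x_i)/u(Y_z)\big]=\mathbb P_{x_i}(X>z)\le1,$$
so $\tilde{\mathbb E}_{x_i}\log u(Y_z)\ge\log u(x_i)$. By (11), the mean of the log-density is therefore at most
$$n\mu_j(\log\psi)-\sum_i\sigma_i\log u(x_i)+O(\zeta n).$$
The families contribute independent bounded terms to the log-density and to $n\nu_t(\varphi)$. By Chebyshev's inequality, with probability at least $1/2$ under the new law, $\nu_t\in V'$ and the log-density obeys a bound of the same form. Under the original law, all these paths thus survive, with $\nu_t\in V'$, with probability at least
$$\tfrac12\,e^{-n\mu_j(\log\psi)-O(\zeta n)}\prod_iu(x_i)^{\sigma_i}.$$

Multiply the estimates of Steps 2 and 3, using $B!\ge(B/e)^B$ and the identity
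$$\prod_{\sigma_i=0}\kappa(x_i)\prod_{\sigma_i\ge1}g_{\sigma_i}u(x_i)^{\sigma_i}=\Pi(\sigma)\,\delta^{-D}\beta^{-B}\prod_iw(x_i).$$
Summing over $\mathcal S$ gives the lower bound $\exp(-n\mathcal C_j-O(\zeta|\log\zeta|)n-o(n))$. The claim follows by taking $\zeta$ small. ∎

**Proof of Lemma 5.1.** Let $(\beta,\delta)\in\mathcal K$ satisfy $\eta(w_0)<\infty$. Put $\rho=\sqrt\ell$ and $q_j=\inf(1-\kappa_j)\ge q_*$. Starting from $s_{N+1}=\ell$, define backwards
$$S_j=\beta_j+\rho s_{j+1},\qquad s_j=q_jS_j,\qquad\beta_j'=(1-\rho)s_{j+1},\qquad\delta_j'=\frac{\beta_j\delta_j}{(1+K\rho)S_j}.$$
We have $s_j+\beta_j'\le S_j/\rho$ and $\beta_j\delta_j\le K\rho^2$. Hence $1/\delta_j'\ge1/\delta_j+s_j+\beta'_j$, which means that
$$\delta_j\ge R_{s_j}\big(R_{\beta_j'}(\delta_j')\big).\tag{13}$$
Let $v_j$ solve (3) with the parameters $(\beta',\delta')$. We claim that $w_j\ge R_{s_{j+1}}(v_j)$ for all $j$. This is an equality for $j=N$.

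Assume the claim for $j$, and put $\phi=R_{\beta_j'}(v_j)$, so that $w_j\ge R_{\rho s_{j+1}}(\phi)$. Jensen's inequality applies to the sub-Markov kernel $Q_j$ because $R_\beta(0)=0$. It gives
$$R_{\beta_j}(Q_jw_j)\ge R_{S_j}(Q_j\phi)=(1-\kappa_j)R_{(1-\kappa_j)S_j}\Big(\frac{Q_j\phi}{1-\kappa_j}\Big)\ge(1-\kappa_j)R_{s_j}\Big(\frac{Q_j\phi}{1-\kappa_j}\Big).$$
Add $\kappa_j\delta_j$ to both sides. By (13) and the convexity of $R_{s_j}$,
$$w_{j-1}\ge R_{s_j}\big(\kappa_jR_{\beta_j'}(\delta_j')+Q_j\phi\big)=R_{s_j}(v_{j-1}),$$
which proves the claim.

In particular $w_0\ge R_{s_1}(v_0)\ge v_0\ge q_*$. Since $\eta(w_0)<\infty$, this forces $s_1<1/q_*$. Moreover
$$\prod_j\beta_j'\delta_j'=\frac\ell{s_1}\prod_j\frac{(1-\rho)\,q_j}{1+K\rho}\,\beta_j\delta_j .$$
Using $(\beta',\delta')$ in (4), we obtain
$$\Phi^\infty(\beta,\delta)\le\mathcal J(L)+L(a)\log\frac{1+K\rho}{1-\rho}-\ell\log(\ell q_*)-\log(1-\ell)-\ell\sum_j\log q_j .$$
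At most $a/h$ intervals are longer than $h$. For small $h$, the last term is therefore at most $-L(a)\log(1-\omega(h))-\ell(a/h)\log q_*$. Letting $N\to\infty$ and then $h\to0$ makes all the error terms vanish. ∎

**Proof of Lemma 5.2.** For $\Phi^2$, let $W_j=\eta_{t_j}(w_j)$ and $r=1$. Jensen's inequality gives
$$W_{j-1}\ge(1-\pi_j)\delta_j+\pi_jW_j+\beta_j\pi_j^2W_j^2 .$$
For $\Phi_z$, use (10), and fix an integer $r$ with $\alpha+\alpha/r<1$. In both cases,
$$\log W_{j-1}+C\ge\max\{\log\delta_j,\ \log W_j,\ r\log\beta_j+(r+1)\log W_j\},$$
where $C$ depends only on $r$ and on the distance of the $\pi_j$ from $\{0,1\}$. For $\Phi_z$, the third entry is omitted when $j=J+1$.

Let $b_j$ and $d_j$ be arbitrary numbers within $\zeta$ of the coefficients of $\log\beta_j$ and $\log\delta_j$ in the functional, with $b_{J+1}=0$ for $\Phi_z$. Put $m_j=1+\sum_{i\le j}(b_i-d_i)$. For small $\zeta$, the weights $d_j$, $\ m_{j-1}-d_j-b_j/r$ and $b_j/r$ are nonnegative. Combining the three entries with these weights gives
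$$m_{j-1}\log W_{j-1}\ge d_j\log\delta_j+b_j\log\beta_j+m_j\log W_j-C' .$$
Sum over $j$, and choose each perturbation $\pm\zeta$ with the sign of the corresponding logarithm. This proves the bound. It is uniform in $z$ because $t\mapsto p_t$ is continuous and strictly decreasing. ∎

## 8 Conclusion and perspectives

The AMS estimator satisfies an LDP for every level-indexed Markov dynamics obeying (A1) and (A2), and for every limiting resampling proportion below one. The rate function of [1] is the best possible in this class. It is attained exactly when $k=o(n)$ and the importance function is perfect.

Several cases are not covered: the regime $k/n\to1$, discrete-time dynamics in which scores can be tied, and resampling by Metropolis moves. It would also be useful to determine the small noise behaviour of $I_0$, as was done for the variance in [7].
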